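\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Semiglobal Output Regulation of Almost Every Minimum-Phase Plant of Relative Degree One: A Generic Immersion Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Internal models for uncertain nonlinear systems are usually designed under an immersion condition, with restrictions on how the parameters enter it. This paper proves such conditions for almost every smooth minimum-phase plant in normal form with relative degree one. ``Almost every'' refers to Lebesgue measure on a finite-dimensional space of polynomial perturbations. Almost every plant has a parameter-free Lipschitz immersion, and a Lipschitz regulator that achieves semiglobal exponential regulation. If the equilibria of the zero dynamics have finite multiplicity, almost every plant also has, for each finite $r$, a $C^r$ immersion that is \emph{linear} in new parameters, and a $C^r$ adaptive regulator of gradient type. Neither design needs persistent excitation. On an open set of plants, no $C^1$ regulator is both exact and exponentially stable at rest.
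\end{abstract}

\section{Introduction}

In output regulation, a controller has to keep all signals bounded and drive an error to zero, while an autonomous exosystem produces references and disturbances. Since \cite{FW,IB}, the standard solution has been to equip the controller with an internal model, that is, a system able to generate every input needed to hold the error at zero.

For nonlinear plants, the construction of this model usually starts from an \emph{immersion condition}: all the required inputs must solve one differential equation of finite order. This equation is linear in the classical theory \cite{Huang}. It is Lipschitz in \cite{BI04}, which builds on the nonequilibrium theory of \cite{BI03}. When the plant or the exosystem contains uncertain parameters, so in general does the equation. Adaptive internal models deal with a linear dependence on the parameters \cite{Nik,SIM,DMI}. Wang and Kellett \cite{WK} allow a nonlinear dependence by using an extended-state observer. They require persistent excitation and a monotonicity property, the latter being common in nonlinearly parameterized adaptive control \cite{Tyukin,Ortega}.

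Another line of work avoids the immersion condition. Marconi, Praly and Isidori \cite{MPI} construct a regulator for every minimum-phase normal form, but their theorem guarantees only that it is continuous. More regular designs are available for approximate regulation \cite{MP,BBM}, and for exact regulation under additional structural hypotheses \cite{IPM,IMP}. The recent design of \cite{WGB} assumes a linear exosystem, a polynomial steady-state input and nonvanishing harmonics.

Two questions lie behind this literature. How many plants satisfy an immersion condition? And how much larger is the class of plants reached by a nonlinear parameterization than the class reached by a linear one? In the absence of equilibria, the embedding theorems of Aeyels and Takens \cite{Aeyels,Takens} give an answer: generically, finitely many derivatives of the required input determine both the state and the parameters. These theorems fail in the situation for which adaptive regulators are designed. A rest point that persists under the variation of two parameters sweeps out a surface. On this surface all time derivatives of the input vanish, so no choice of the data gives an embedding, and excitation is lost nearby. Observability singularities of analytic systems are studied in \cite{JG}, but the main results there concern finite singularities, and a collapsed surface is not one.

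This paper answers both questions for almost every smooth minimum-phase normal form of relative degree one. With $h$ denoting the required input, the results are as follows.
\begin{enumerate}
\item Whatever the equilibria of the zero dynamics, almost every plant satisfies
$h^{(N)}=\phi_0(h,\dots,h^{(N-1)})$ on compact sets, with $\phi_0$ Lipschitz and independent of the uncertain parameter $\rho$. The regulator of \cite{MPI} can then be taken Lipschitz, with a linear stabilizer, and the error decays exponentially.
\item Suppose that these equilibria have finite multiplicity, which is itself a generic property. Then, for every finite $r$ and some $N$, almost every plant satisfies
\[
h^{(N)}=\sum_{j<N}\vartheta_j(\rho)\,h^{(j)}+\psi(h,\dots,h^{(N-1)})
\]
on a given compact set, with $\psi$ of class $C^r$ and independent of $\rho$. An arbitrary smooth dependence on $\rho$ is thus traded for a linear one at a higher order. A gradient adaptation law then gives exact regulation without excitation.
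\item On an open set of plants, $\phi_0$ cannot be $C^1$, and no $C^1$ regulator of any structure is both exact and exponentially stable at rest.
\end{enumerate}
The proof plays two estimates against each other. For almost every plant, observability deteriorates near the equilibria no faster than a fixed power of the speed. On the other hand, a linear differential operator annihilates $h$ up to an arbitrarily high power of the speed. The remainder is therefore small enough to be read from the derivatives of $h$.

These are existence results, and the orders obtained are large. The regulators are built from the model as a function of $\rho$. Exact regulation under unstructured perturbations, which is impossible in general for smooth finite-dimensional regulators \cite{BAM}, is not claimed.

Section \ref{sec:prel} states the problem and the assumptions, and shows that two of them are generic. Section \ref{sec:design} derives the immersions and the regulators. Section \ref{sec:ex} gives an example and the limits of the results, and Section \ref{sec:con} concludes. The technical proofs are in the Appendix.

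\medskip\noindent
{\bf Notations:} Smooth means $C^\infty$. For a set $K$, $K_\delta$ is its closed $\delta$-neighborhood. The symbol $D^ig$ denotes the $i$-th derivative of $g$, and $\Delta g:=g(\bz)-g(\bz')$ when two points $\bz,\bz'$ are under consideration. The positive constants $C$ and $c$ may change from line to line.

\section{Preliminaries}\label{sec:prel}

\subsection{Problem Statement}

As in \cite{DMI,WK}, the plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot\rho&=0, &\qquad \dot z&=f_0(\rho,w,z)+f_1(\rho,w,z,x)x,\\
\dot w&=s(\rho,w), & \dot x&=q(\rho,w,z,x)+b(\rho,w,z,x)u,
\end{aligned}
\end{equation}
with $\rho\in\R^p$, $w\in\R^{n_w}$, $z\in\R^n$ and $x,u\in\R$. All functions are smooth, and $b\ge b_0>0$. The pair $(\rho,w)$ ranges over a compact, forward invariant set $\cP\times\cW$. Only the error $x$ is measured. Given compact sets $\mathcal C_z$ and $\mathcal C_x$, we look for a regulator
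\begin{equation}\label{ctrl}
\dot x_c=\varphi_c(x_c,x),\qquad u=\gamma_c(x_c,x)
\end{equation}
such that all solutions starting in $\cP\times\cW\times\mathcal C_z\times\mathcal C_x$, with $x_c(0)$ in a prescribed compact set, are bounded and satisfy $x(t)\to0$.

Put $\bz=(\rho,w,z)\in\R^\nu$ and $\mathcal Z=\cP\times\cW\times\R^n$. The zero dynamics, and the input that keeps $x$ at zero, are
\[
\dot\bz=\bff(\bz):=\bigl(0,\ s(\rho,w),\ f_0(\rho,w,z)\bigr),\qquad
h(\bz):=-\frac{q(\bz,0)}{b(\bz,0)}.
\]
We write $L$ for the Lie derivative along $\bff$, and
\[
\tau_N:=(h,Lh,\dots,L^{N-1}h)^\top .
\]

To give a meaning to ``almost every plant'', fix an integer $k_0\ge0$. Let $P_a$ be the polynomial in $\bz$ of degree at most $4\nu+1$ with coefficient vector $a$. Replacing $q$ by $q-b\,|\bff|^{2k_0}P_a$ leaves $\bff$ unchanged and turns $h$ into
\begin{equation}\label{ha}
h_a=h+|\bff|^{2k_0}P_a .
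\end{equation}
A property holds for \emph{almost every plant} if, for every choice of \eqref{plant}, it holds after this replacement for Lebesgue-almost every $a$. For $k_0=0$ this is the notion used in \cite{SYC}. Taking $k_0\ge1$ preserves the values of $h$ at the equilibria, and hence normalizations such as $h(\rho,0,0)=0$.

\subsection{Standing Assumptions}

The first assumption is a weak form of the minimum-phase property.

\begin{assumption}\label{A1}
There is a compact set $\mathcal A\subset\R^n$ with the following property. For each compact $\mathcal C\subset\R^n$ there is $t_0>0$ such that the solutions of $\dot\bz=\bff(\bz)$ starting in $\cP\times\cW\times\mathcal C$ exist for all $t\ge0$ and satisfy $z(t)\in\mathcal A$ for $t\ge t_0$.
\end{assumption}

\begin{remark}
This follows from Assumption 1 of \cite{WK}. The local exponential stability required in Assumption 2 of that paper is not needed.
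\end{remark}

The second assumption is used only for the $C^r$ results. Write $\zeta=(w,z)$ and $\bff_\rho(\zeta)=(s,f_0)$. A zero $\zeta_0$ of $\bff_\rho$ has \emph{finite multiplicity} if the components of $\bff_\rho$ generate an ideal of finite codimension in the ring of smooth germs at $\zeta_0$.

\begin{assumption}\label{A2}
For each equilibrium $(\rho,\zeta_0)\in\mathcal Z$, the zero $\zeta_0$ of $\bff_\rho$ has finite multiplicity.
\end{assumption}

Equilibria with a nonsingular Jacobian qualify, and so do those at a saddle-node or pitchfork bifurcation. Constant exogenous signals should be counted as components of $\rho$. The following is a triangular version of a classical fact \cite{Tougeron}.

\begin{lemma}\label{lem:mult}
There is an integer $k_1$, depending only on the dimensions, with the following property. For any smooth $s$ and $f_0$, Assumption \ref{A2} holds after adding to them almost any pair of polynomial maps of degree at most $k_1$, in $w$ and in $(w,z)$ respectively.
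\end{lemma}
\begin{proof}
See Appendix \ref{app:mult}.
\end{proof}

The third assumption takes the place of the immersion, monotonicity and excitation conditions.

\begin{assumption}\label{A3}
For each compact $K\subset\mathcal Z$ there are integers $d,m\ge1$ and a constant $c>0$ such that, for all $\bz,\bz'$ in a neighborhood of $K$,
\begin{equation}\label{obs}
|\tau_d(\bz)-\tau_d(\bz')|\ \ge\ c\,|\bff(\bz)|^m\,|\bz-\bz'| .
\end{equation}
\end{assumption}

Inequality \eqref{obs} asks nothing when $\bz$ is an equilibrium. In particular, it allows trajectories that carry no information on $\rho$. It is almost always true.

\begin{proposition}\label{prop:gen}
For any smooth $\bff$ and $h$, and for almost every $a$, the pair $(\bff,h_a)$ satisfies \eqref{obs} on every ball of $\R^\nu$. Here $d=2\nu+1$, and $m$ depends only on $\nu$ and $k_0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:gen}.
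\end{proof}

\begin{remark}\label{rem:an}
For analytic data, \eqref{obs} can be checked on a given plant. Let $Q$ be a compact box. Suppose that, for each $\bz\in Q$ with $\bff(\bz)\ne0$, the signal $t\mapsto h(\bz(t))$ distinguishes $\bz$ from every other point of $Q$, and that its variation is nonzero for every nonzero variation of $\bz$. Since decreasing sequences of analytic sets stabilize on compact sets, the same is true of $\tau_d$ for some $d$. The {\L}ojasiewicz inequality \cite{BM} then gives the two estimates \eqref{two} of Appendix \ref{app:gen}, and these imply \eqref{obs} on $Q$.
\end{remark}

\section{Adaptive Regulator Design}\label{sec:design}

In the next two subsections a compact set $K\subset\mathcal Z$ is fixed. We multiply $\bff$ and $h$ by a smooth, compactly supported function equal to one on a large ball around $K$. This changes nothing near $K$, and $L\rho=0$ remains true.

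\subsection{Immersion Conditions}

Three lemmas are needed. The first two come from the Cayley--Hamilton theorem. They extend, modulo high powers of $\bff$, the classical fact that a polynomial output of a linear exosystem solves a linear equation \cite{Huang}. The first holds for all smooth data.

\begin{lemma}\label{lem:two}
Let $m\ge1$ and $N\ge N_1:=\sum_{j<m}\nu(2\nu)^j$. Then, for $\bz,\bz'$ in any compact set,
\[
|\Delta L^Nh|\le C|\Delta\tau_N|+C\bigl(|\bff(\bz)|+|\bff(\bz')|\bigr)^m|\bz-\bz'| .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\begin{lemma}\label{lem:one}
Suppose Assumption \ref{A2} holds, and let $k,r\ge1$. For every sufficiently large $N$ there is a smooth map $\vartheta:\R^p\to\R^N$ such that $g:=L^Nh-\vartheta(\rho)^\top\tau_N$ satisfies, on a neighborhood of $K$,
\begin{equation}\label{flat}
|D^ig|\le C|\bff|^k,\qquad 0\le i\le r .
\end{equation}
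\end{lemma}
\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

The third lemma shows that such a remainder is a $C^r$ function of any map satisfying \eqref{obs}, although that map need not be injective.

\begin{lemma}\label{lem:desc}
Let $m,r\ge1$ and $k=m(\nu+5r)+1$. Let $T:\R^\nu\to\R^N$ be of class $C^{r+1}$, with bounded derivatives up to that order, and let $g:\R^\nu\to\R$ be of class $C^r$. Suppose that, on a neighborhood of $K$, $g$ satisfies \eqref{flat} and
\begin{equation}\label{obsT}
|T(\bz)-T(\bz')|\ge c\,|\bff(\bz)|^m|\bz-\bz'| .
\end{equation}
Then $g=\gamma\circ T$ on $K$ for some compactly supported $\gamma\in C^r(\R^N)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:desc}.
\end{proof}

The exponent $k$ in Lemma \ref{lem:desc} does not depend on $N$. This is what allows the lemmas to be combined.

\begin{proposition}\label{prop:imm}
Suppose Assumption \ref{A3} holds, and put $N_0=\max\{d,N_1\}$.
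\begin{itemize}
\item[(i)] For each $N\ge N_0$ there is a globally Lipschitz function $\phi_0$ such that $L^Nh=\phi_0(\tau_N)$ on $K$.
\item[(ii)] If Assumption \ref{A2} also holds, then for each finite $r\ge1$ there are $N\ge N_0$, a smooth map $\vartheta$ and a compactly supported $C^r$ function $\psi$ such that
\begin{equation}\label{linimm}
L^Nh=\vartheta(\rho)^\top\tau_N+\psi(\tau_N)\qquad\text{on }K .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
For $N\ge d$, inequality \eqref{obs} holds for $\tau_N$, and it also holds with $\bz$ and $\bz'$ exchanged. Lemma \ref{lem:two} therefore gives
\begin{equation}\label{lip}
|\Delta L^Nh|\le C|\Delta\tau_N|
\end{equation}
on a neighborhood of $K$. Thus $L^Nh$ is a well-defined Lipschitz function of $\tau_N$ on $\tau_N(K)$. Any Lipschitz extension of it proves (i).

For (ii), take $k$ from Lemma \ref{lem:desc}, and then $N\ge N_0$, $\vartheta$ and $g$ from Lemma \ref{lem:one}. Apply Lemma \ref{lem:desc} with $T=\tau_N$.
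\end{proof}

\begin{remark}
For $r\ge2$, \eqref{linimm} is the immersion condition of \cite{WK}, with $\phi(\vartheta,\tau)=\vartheta^\top\tau+\psi(\tau)$. The monotonicity condition of that paper holds with $\beta(\tau)=-\tau$. Its excitation condition may fail, so a different regulator is used below.
\end{remark}

\subsection{Adaptive Internal Model}

The internal model is a chain of $N$ low-pass filters driven by the input:
\begin{equation}\label{filter}
\dot\eta_1=\ell(u-\eta_1),\qquad \dot\eta_j=\ell(\eta_{j-1}-\eta_j),\quad 2\le j\le N .
\end{equation}
We write it as $\dot\eta=F\eta+Gu$, where $F$ is Hurwitz for $\ell>0$. The next result transfers Proposition \ref{prop:imm} to the steady state of this filter. The steady-state map is that of \cite{MPI}. Comparing it with $\tau_N$ for fast filters is an idea used in \cite{Andrieu} in the case where $\tau_N$ is an embedding.

\begin{proposition}\label{prop:filt}
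Let the hypotheses and the integer $N$ be as in case (i) or (ii) of Proposition \ref{prop:imm}, and put $r=1$ in case (i). For every sufficiently large $\ell$ there is a map $T$ that satisfies the hypotheses of Lemma \ref{lem:desc} and
\begin{equation}\label{pde}
LT=FT+Gh\qquad\text{on }K .
\end{equation}
Moreover, on $K$,
\begin{align}
h&=\gamma_0(T) &&\text{in case (i)},\label{read0}\\
h&=\theta(\rho)^\top T+\gamma(T) &&\text{in case (ii)},\label{read1}
\end{align}
where $\gamma_0$ is globally Lipschitz, $\theta$ is smooth, and $\gamma$ is $C^r$ with compact support.
\end{proposition}

\begin{proof}
Choose $\delta>0$ such that \eqref{obs} and \eqref{lip} hold on $K_{2\delta}$. In case (ii), require also that the function $g$ from the previous proof satisfy \eqref{flat} there.

Let $X_t$ be the flow of $\bff$, and let $\Lambda\ge1$ be a Lipschitz constant of $\bff$. For $t\ge0$ and $i\ge1$,
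\[
|D^iX_{-t}|\le C_ie^{i\Lambda t},\qquad |\bff(X_{-t}\bz)|\le e^{\Lambda t}|\bff(\bz)| .
\]
Integrating the second bound shows that if the backward orbit of $\bz\in K_\delta$ leaves $K_{2\delta}$ by time $t$, then
\begin{equation}\label{exit}
\delta\le e^{(\Lambda+1)t}|\bff(\bz)| .
\end{equation}

\emph{Step 1: the map $T$.} For bounded continuous $v$, put $\cR v=\ell\int_0^\infty e^{-\ell t}\,v\circ X_{-t}\,dt$. Then
\[
\cR^jv=\int_0^\infty \mathsf k_j(t)\,v\circ X_{-t}\,dt,\qquad
\mathsf k_j(t)=\frac{\ell^jt^{j-1}}{(j-1)!}\,e^{-\ell t}.
\]
The operator $\cR$ commutes with multiplication by functions of $\rho$, and $L\cR v=\ell(v-\cR v)$. If $v$ is smooth with compact support, integration by parts also gives $\cR Lv=\ell(v-\cR v)$.

Set $T=(\cR h,\dots,\cR^Nh)^\top$. It satisfies \eqref{pde}. For $\ell>(r+1)\Lambda$ it has bounded continuous derivatives up to order $r+1$. Since $\cR^NL^jh=\ell^j(1-\cR)^j\cR^{N-j}h$ for $0\le j\le N$, there are a constant matrix $M$ and a constant vector $\mathbf m$ such that
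\begin{equation}\label{alg}
\cR^N\tau_N=MT,\qquad \cR^NL^Nh=\ell^Nh+\mathbf m^\top T .
\end{equation}

\emph{Step 2: comparison with $\tau_N$.} For $\bz,\bz'\in K_\delta$, let $E(t)=\tau_N(X_{-t}\bz)-\tau_N(X_{-t}\bz')$. We claim that
\begin{equation}\label{claim}
|E(t)-E(0)|\le C\,t\,e^{\Lambda_1t}|E(0)|,\qquad t\ge0,
\end{equation}
with $C$ and $\Lambda_1$ independent of $\ell$, $\bz$ and $\bz'$.

If both backward orbits stay in $K_{2\delta}$ up to time $t$, then $|\dot E|\le C|E|$ by \eqref{lip}, and the claim follows. Otherwise one of them, say that of $\bz$, leaves this set. Since $L\tau_N$ is globally Lipschitz, $|E(t)-E(0)|\le Cte^{\Lambda t}|\bz-\bz'|$. By \eqref{obs} and \eqref{exit}, $|\bz-\bz'|\le Ce^{m(\Lambda+1)t}|E(0)|$. This proves \eqref{claim}.

Integrating \eqref{claim} against the probability density $\mathsf k_N$ gives
\[
|M\Delta T-\Delta\tau_N|\le\frac{CN\ell^N}{(\ell-\Lambda_1)^{N+1}}\,|\Delta\tau_N|\le\tfrac12|\Delta\tau_N|
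\]
for large $\ell$. Hence $|\Delta h|\le|\Delta\tau_N|\le2|M|\,|\Delta T|$ on $K_\delta$. This gives \eqref{obsT}, and a Lipschitz extension gives \eqref{read0}.

\emph{Step 3: case (ii).} Apply $\cR^N$ to $L^Nh=\vartheta^\top\tau_N+g$ and use \eqref{alg}. This gives
\[
h=\theta(\rho)^\top T+\ell^{-N}\cR^Ng,\qquad \theta:=\ell^{-N}(M^\top\vartheta-\mathbf m).
\]
For $\bz\in K_\delta$ and $0\le i\le r$,
\[
|(D^ig)(X_{-t}\bz)|\le Ce^{k(\Lambda+1)t}|\bff(\bz)|^k .
\]
This follows from \eqref{flat} if $X_{-t}\bz\in K_{2\delta}$. Otherwise it follows from \eqref{exit} and the boundedness of $D^ig$. By the chain rule, $\cR^Ng$ satisfies \eqref{flat} on $K_\delta$ once $\ell>r\Lambda+k(\Lambda+1)$. Lemma \ref{lem:desc} now gives \eqref{read1}.
\end{proof}

\subsection{Adaptive Output Regulation}

We return to the original system \eqref{plant} and choose $K$. Let $\mathcal B\subset\R^n$ be a closed ball containing $\mathcal C_z$ and the $1$-neighborhood of $\mathcal A$. Let $t_0$ be given by Assumption \ref{A1} for $\mathcal C=\mathcal B$. The values of $z$ reached by the zero dynamics from $\cP\times\cW\times\mathcal B$ within time $t_0$ form a compact set. Let $\mathcal B'$ be a closed ball containing the $2$-neighborhood of this set, and put
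\[
K=\cP\times\cW\times\mathcal B' .
\]
With $N$, $\ell$, $\gamma_0$ and $\gamma$ from Proposition \ref{prop:filt}, the two regulators are
\begin{align}
\dot\eta&=F\eta+Gu, & u&=\gamma_0(\eta)-\kappa x, &&\label{reg0}\\
\dot\eta&=F\eta+Gu, & u&=\gamma(\eta)+\hat\theta^\top\eta-\kappa x, & \dot{\hat\theta}&=-x\eta .\label{reg1}
\end{align}
The first has the structure of \cite{MPI}. The second adds to it the gradient law of \cite{Nik,SIM}. The stability analysis follows the same lines as in those papers.

\begin{proposition}\label{prop:reg}
Suppose Assumption \ref{A1} holds, together with \eqref{pde} and with \eqref{read0} or \eqref{read1}. For each compact set of initial states of the corresponding regulator there is $\kappa^*$ such that the following holds for $\kappa\ge\kappa^*$. All solutions from the prescribed sets are bounded, and $x$ and $\eta-T(\bz)$ are square integrable and tend to zero. With \eqref{reg0}, there are $C,\alpha>0$ such that
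\begin{equation}\label{exp}
|x(t)|+|\eta(t)-T(\bz(t))|\le Ce^{-\alpha t}\bigl(|x(0)|+|\eta(0)-T(\bz(0))|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We treat \eqref{reg1}. For \eqref{reg0}, delete all terms containing $\theta$ or $\hat\theta$. Put $R=1+\max_{\mathcal C_x}|x|$, and consider a solution as long as $\bz\in K$ and $|x|\le R$. All constants are independent of $\kappa$ and of the initial state. Define
\[
\xi=\int_0^x\frac{dy}{b(\bz,y)},\qquad W=\int_0^x\frac{y\,dy}{b(\bz,y)},\qquad
\epsilon=\eta-T(\bz)-G\xi,\qquad \tilde\theta=\hat\theta-\theta(\rho).
\]
Then $|\xi|\le C|x|$ and $cx^2\le W\le Cx^2$. Differentiation and \eqref{pde} give
\[
\dot\xi=u-h+O(|x|),\qquad \dot W=x(u-h)+O(x^2),\qquad \dot\epsilon=F\epsilon+O(|x|).
\]
By \eqref{read1}, and because $\gamma$ is globally Lipschitz,
\[
u-h=-\kappa x+\tilde\theta^\top\eta+O(|\epsilon|+|x|).
\]
Let $S>0$ solve $SF+F^\top S=-2I$, and put $V=W+\epsilon^\top S\epsilon+\frac12|\tilde\theta|^2$. The terms $x\tilde\theta^\top\eta$ cancel in $\dot V$. Young's inequality then gives, for some $\kappa_0$,
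\begin{equation}\label{Vdot}
\dot V\le-(\kappa-\kappa_0)x^2-|\epsilon|^2 .
\end{equation}
For $\kappa>\kappa_0$, it follows that $\eta$ and $\hat\theta$ are bounded independently of $\kappa$, and that $\int x^2\,dt\le C/(\kappa-\kappa_0)$.

We now show that the solution cannot leave the region. First, $x\dot x\le-b_0\kappa x^2+C|x|$, so $|x|$ cannot reach $R$ when $\kappa$ is large. Next, suppose that $z(it_0)\in\mathcal B$ for some integer $i\ge0$, as is true for $i=0$. Let $\bar z$ be the $z$-component of the solution of the zero dynamics through $\bz(it_0)$ at time $it_0$. On $[it_0,(i+1)t_0]$, the Gronwall and Cauchy--Schwarz inequalities give
\[
|z-\bar z|\le Ce^{Ct_0}\sqrt{t_0/(\kappa-\kappa_0)}\le1
\]
for large $\kappa$. Thus $z$ stays in the interior of $\mathcal B'$. Since $\bar z((i+1)t_0)\in\mathcal A$, we also have $z((i+1)t_0)\in\mathcal B$. By induction, the solution stays in the region for all time and is bounded.

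By \eqref{Vdot}, $x$ and $\epsilon$ are square integrable. Their derivatives are bounded, so they tend to zero. For \eqref{reg0}, inequality \eqref{Vdot} implies $\dot V\le-cV$, which gives \eqref{exp}.
\end{proof}

Propositions \ref{prop:gen}--\ref{prop:reg} together prove the main result.

\begin{theorem}\label{thm}
Consider system \eqref{plant} under Assumption \ref{A1}. The following statements hold whenever Assumption \ref{A3} holds, and hence for almost every plant.
\begin{itemize}
\item[(i)] For all compact $\mathcal C_z$ and $\mathcal C_x$, the regulation problem is solved by a globally Lipschitz regulator \eqref{reg0}, with the exponential estimate \eqref{exp}. For almost every plant, its order can be chosen to depend only on $\nu$ and $k_0$.
\item[(ii)] If Assumption \ref{A2} also holds, then for all compact $\mathcal C_z$ and $\mathcal C_x$ and every finite $r\ge1$, the regulation problem is solved by an adaptive regulator \eqref{reg1} of class $C^r$.
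\end{itemize}
\end{theorem}

The estimate $\hat\theta$ need not converge to $\theta(\rho)$. The physical parameter $\rho$ can nevertheless be recovered, unless the motion comes to rest.

\begin{corollary}
In either case of Theorem \ref{thm}, there are compactly supported maps $\alpha_0$ and $\alpha_1$ of class $C^r$ (with $r=1$ in case (i)) such that every solution of
\[
\dot{\hat\rho}=\alpha_0(\eta)\bigl(\alpha_1(\eta)-\alpha_0(\eta)\hat\rho\bigr)
\]
is bounded, and converges to $\rho$ whenever $\bff(\bz(t))$ does not tend to zero.
\end{corollary}

\begin{proof}
Take $j$ with $2j\ge k+r$. Lemma \ref{lem:desc} gives $\alpha_0(T)=|\bff|^{2j}$ and $\alpha_1(T)=|\bff|^{2j}\rho$ on $K$. The signal $v=\alpha_1(\eta)-\alpha_0(\eta)\rho$ is $O(|\eta-T|)$, so it is square integrable. With $\tilde\rho=\hat\rho-\rho$,
\[
\tfrac{d}{dt}|\tilde\rho|^2\le-\alpha_0(\eta)^2|\tilde\rho|^2+|v|^2 .
\]
Hence $|\tilde\rho|$ converges, and $\alpha_0(\eta)\tilde\rho$ is square integrable. If $\bff(\bz(t))\not\to0$, the uniformly continuous signal $\alpha_0(\eta(t))$ does not tend to zero, so it is not square integrable. The limit of $|\tilde\rho|$ must then be zero.
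\end{proof}

\section{An Illustrative Example}\label{sec:ex}

Consider
\begin{equation}\label{ex}
\dot x=u-h(\rho,w),\qquad \dot w_1=\rho_1w_2,\qquad \dot w_2=-\rho_1w_1,
\end{equation}
where $\cP=[1,2]\times[-1,1]$ and $\cW$ is the closed unit disc. Assumptions \ref{A1} and \ref{A2} hold, so both parts of Theorem \ref{thm} apply for almost every smooth $h$.

A specific case is $h=\rho_2+e^{w_1}-1$. This is a distorted sinusoid with unknown frequency and bias, and it has infinitely many harmonics when $w\ne0$. Its natural immersion is
\[
\ddot h=\dot h^2/y-\rho_1^2\,y\log y,\qquad y=h-\rho_2+1 .
\]
It is nonlinear in the parameters, and excitation fails at $w=0$.

We check Assumption \ref{A3} by Remark \ref{rem:an}, with $Q=[\frac12,3]\times[-2,2]^3$. Let $w\ne0$. The least period of the signal gives $\rho_1$. The length $2\sinh|w|$ of its range gives $|w|$, and then $\rho_2$ and $w$ follow. A variation $(\delta\rho,\delta w)$ changes the signal by
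\[
\delta\rho_2+e^{w_1(t)}\bigl(t\,w_2(t)\,\delta\rho_1+\varsigma(t)\bigr),
\]
where $\varsigma$ is the sinusoid generated by $\delta w$. Suppose that this vanishes identically. Boundedness forces $\delta\rho_1=0$. Evaluation at a zero of $\varsigma$ gives $\delta\rho_2=0$, and then $\delta w=0$. Thus Theorem \ref{thm} applies to this plant on all of $\cP\times\cW$, including $w=0$.

The same system shows why Theorem \ref{thm} has two parts. Let $\mathcal U$ be the set of smooth $h$ such that, for all $\rho\in\cP$,
\[
h(\rho_1,-1,0)<0<h(\rho_1,1,0),\qquad \partial_wh(\rho,0)\ne0 .
\]
This set is open in the $C^1$ topology and contains the function above. For $h\in\mathcal U$ and each $\omega\in[1,2]$, there is $\rho^\omega\in\cP$ with $\rho^\omega_1=\omega$ and $h(\rho^\omega,0)=0$. When $\rho=\rho^\omega$ and $w=0$, the closed loop formed with \eqref{ctrl} is
\begin{equation}\label{rest}
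\dot x=\gamma_c(x_c,x),\qquad \dot x_c=\varphi_c(x_c,x),
\end{equation}
which does not depend on $\omega$.

\begin{proposition}\label{prop:no}
Let $h\in\mathcal U$.
\begin{itemize}
\item[(i)] There is no identity $L^Nh=\phi_0(\tau_N)$ on $\cP\times\cW$ with $\phi_0$ of class $C^1$.
\item[(ii)] Let \eqref{ctrl} be of class $C^1$, and suppose that \eqref{rest} has an exponentially stable equilibrium $e_*$. Then there are $\rho\in\cP$ and arbitrarily small $w(0)$ such that $x(t)\not\to0$ along every closed-loop solution starting near $e_*$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Differentiate the identity in $w$ at $(\rho^\omega,0)$, where $\tau_N=0$. Since $\partial_wh\neq0$ there, $\mathrm i\omega$ is a root of $\lambda^N-\sum_{j<N}\partial_{j+1}\phi_0(0)\lambda^j$. This cannot hold for every $\omega\in[1,2]$.

(ii) The Jacobian $A$ of \eqref{rest} at $e_*$ is Hurwitz. Let $H(\lambda)$ be the entry of $(\lambda I-A)^{-1}$ in the row and column of $x$. It is rational, and $\lambda H(\lambda)\to1$ as $\lambda\to\infty$. Hence $H(\mathrm i\omega)\ne0$ for some $\omega\in[1,2]$.

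Take $\rho=\rho^\omega$ and $w(0)=(\varepsilon,0)$. For small $\varepsilon$, the time-$2\pi/\omega$ map of the closed loop is a contraction of a fixed ball around $e_*$, in a suitable norm. Its fixed point gives a periodic solution that attracts this ball and is $C^1$ in $\varepsilon$. The derivative of that solution at $\varepsilon=0$ is the periodic response of the linearization to a nonzero sinusoid of frequency $\omega$. Its $x$-component is nonzero because $H(\mathrm i\omega)\ne0$. So the periodic solution has $x\not\equiv0$ for all small $\varepsilon\ne0$.
\end{proof}

When $h\in\mathcal U$ satisfies Assumption \ref{A3}, the regulator \eqref{reg0} is exact. By \eqref{exp}, it also makes the origin of \eqref{rest} exponentially stable, because $T(\rho^\omega,0)=0$. Lipschitz regularity in Theorem \ref{thm}(i) therefore cannot be improved to $C^1$.

\begin{remark}
Two further limits can be seen from \eqref{ex}. First, if $\rho$ is counted as part of $w$, so that no parameter is left, then \eqref{linimm} would contradict Proposition \ref{prop:no}(i). Hence Assumption \ref{A2} cannot be omitted from Proposition \ref{prop:imm}(ii).

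Second, let $h$ be a smooth function of $w_1$ that vanishes exactly for $w_1\le0$. Along a nontrivial orbit, $\tau_N$ vanishes on an interval but not identically. By uniqueness of solutions, it satisfies no locally Lipschitz autonomous equation, even one depending on $\rho$. Thus immersion holds for almost every plant, but not for every plant.
\end{remark}

\section{Conclusion}\label{sec:con}

For smooth minimum-phase normal forms of relative degree one, the immersion condition holds for almost every plant, with no excitation hypothesis. With Lipschitz regularity it requires no parameters. With any finite degree of differentiability, a linear parameterization suffices when the equilibria have finite multiplicity, and on an open set of plants some parameterization is necessary. Good bounds on the order, and the existence of $C^\infty$ regulators for almost every plant, are not settled here.

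\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:mult}}\label{app:mult}

We follow Tougeron's argument. Let $J^k$ be the space of $k$-jets at the origin of triangular maps $\Phi(\zeta)=(\Phi_1(w),\Phi_2(w,z))$, and let $\mathfrak m$ be the maximal ideal of the ring of germs. Let $\Sigma_k\subset J^k$ consist of the jets for which $(\Phi)+\mathfrak m^{k+1}$ has codimension greater than $k$. This is a rank condition, so $\Sigma_k$ is algebraic.

If the jet of $\Phi$ is not in $\Sigma_k$, two consecutive ideals among $(\Phi)+\mathfrak m^j$, $0\le j\le k+1$, coincide. Nakayama's lemma then gives $\mathfrak m^k\subset(\Phi)$, so the multiplicity is at most $k$. In particular, for $k'>k$ the set $\Sigma_{k'}$ lies in the preimage of $\Sigma_k$ in $J^{k'}$.

Regard a $k$-jet as a polynomial map, and add $\zeta_i^{k+1}$ to its $i$-th component for every $i$. The result is triangular. Its quotient algebra is spanned by the monomials with all exponents at most $k$. It therefore lies outside $\Sigma_{k'}$ for $k'=(k+1)^{n_w+n}$. So $\Sigma_{k'}$ contains no irreducible component of the preimage of $\Sigma_k$, and it has strictly larger codimension than $\Sigma_k$.

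Choose $k_1$ with $\operatorname{codim}\Sigma_{k_1}>\nu$. At each $(\rho,\zeta)$, the perturbations in the lemma span $J^{k_1}$. By parametric transversality, for almost every perturbation the $k_1$-jet of $\bff_\rho$ at $\zeta$ avoids $\Sigma_{k_1}$ for all $(\rho,\zeta)$. \qed

\subsection{Proof of Proposition \ref{prop:gen}}\label{app:gen}

Put $d=2\nu+1$. We begin with a quantitative form of the covering argument of \cite{SYC}.

\medskip\noindent
\emph{Claim.} Let $Y\subset\R^{2\nu}$ be bounded, and let $\Psi(a,y)=\Psi_0(y)+\Psi_1(y)a\in\R^d$, with $\Psi_0$ and $\Psi_1$ Lipschitz on $Y$. Put
\[
\sigma(y)=\min\Bigl\{1,\ \min_{|\xi|=1}|\Psi_1(y)^\top\xi|\Bigr\}.
\]
For almost every $a$ there is $c>0$ such that $|\Psi(a,y)|\ge c\,\sigma(y)^{d+1}$ for all $y\in Y$.

\medskip
To prove this, restrict $a$ to a ball and let $0<\varepsilon<1$. For $j\ge0$, put $Y_j=\{2^{-j-1}<\sigma\le2^{-j}\}$ and $\varepsilon_j=\varepsilon2^{-j(d+1)}$. The set $Y_j$ has an $\varepsilon_j$-net consisting of at most $C\varepsilon_j^{-2\nu}$ of its points. If $|\Psi(a,y)|<\varepsilon\sigma(y)^{d+1}$ at some $y\in Y_j$, then $|\Psi(a,y')|\le C\varepsilon_j$ at some point $y'$ of the net. For a fixed $y'$, the set of such $a$ has measure at most $C(2^j\varepsilon_j)^d$. Summing over the nets gives at most
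\[
C\sum_{j\ge0}2^{jd}\varepsilon_j=2C\varepsilon .
\]
Letting $\varepsilon\to0$ proves the claim.

Fix a closed ball $Q\subset\R^\nu$. Write $\varpi=|\bff|^{2k_0}$ and $\mu=d^2+2k_0d$, and let $\tau_d$ be formed from $h_a$. We apply the claim twice. Each time, we evaluate $\Psi_1(y)$ on $d$ polynomials $P_0,\dots,P_{d-1}$ with bounded coefficients, and obtain a triangular $d\times d$ matrix with bounded entries. Then $\sigma(y)$ is at least a constant times the absolute value of its determinant.

First let $y=(\bz,v)$, with $\bz\in Q$ and $|v|=1$, and let $\Psi=D\tau_d(\bz)v$. Choose a unit vector $\lambda$ with $|\langle\lambda,v\rangle|\ge\frac12$ and $|\langle\lambda,\bff(\bz)\rangle|\ge\frac12|\bff(\bz)|$. Take $P_i=\langle\lambda,\cdot-\bz\rangle^{i+1}$. Then $D\bigl(L^j(\varpi P_i)\bigr)(\bz)v$ vanishes for $j<i$. For $j=i$ it equals
\[
(i+1)!\,\varpi(\bz)\,\langle\lambda,\bff(\bz)\rangle^i\,\langle\lambda,v\rangle .
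\]
Hence $\sigma(y)\ge c|\bff(\bz)|^\mu$.

Next let $y=(\bz,\bz')\in Q^2$ and $\Psi=\Delta\tau_d$. Assume that $\bz\ne\bz'$ and $\bff(\bz)\ne0$, and let $v$ and $\lambda$ be the unit vectors along $\bz-\bz'$ and $\bff(\bz)$. Take
\[
P_i=\langle v,\cdot-\bz'\rangle^d\,\langle\lambda,\cdot-\bz\rangle^i ,
\]
whose degree is at most $2d-1=4\nu+1$. The function $L^j(\varpi P_i)$ vanishes at $\bz'$ for $j<d$, and at $\bz$ for $j<i$. For $j=i$ its value at $\bz$ is $i!\,\varpi(\bz)|\bz-\bz'|^d|\bff(\bz)|^i$. Hence $\sigma(y)\ge c(|\bff(\bz)|\,|\bz-\bz'|)^\mu$, a bound that is trivial in the excluded cases.

With $m_1=\mu(d+1)$, the claim shows that for almost every $a$, on $Q$,
\begin{equation}\label{two}
|D\tau_d(\bz)v|\ge c\,|\bff(\bz)|^{m_1}|v|,\qquad
|\Delta\tau_d|\ge c\,\bigl(|\bff(\bz)|\,|\bz-\bz'|\bigr)^{m_1}.
\end{equation}
Let $c'>0$ be small. If $|\bz-\bz'|\le c'|\bff(\bz)|^{m_1}$, Taylor's formula and the first estimate give $|\Delta\tau_d|\ge c|\bff(\bz)|^{m_1}|\bz-\bz'|$. Otherwise the second estimate gives $|\Delta\tau_d|\ge c|\bff(\bz)|^{m_1^2}|\bz-\bz'|$. Thus \eqref{obs} holds on $Q$ with $m=m_1^2$. Countably many balls exhaust $\R^\nu$, which completes the proof. \qed

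\subsection{Proof of Lemma \ref{lem:two}}\label{app:two}

On $\R^{2\nu}$ consider the vector field $\mathbf v=(\bff(\bz),\bff(\bz'))$, and write $L$ also for its Lie derivative. In $C^\infty(\R^{2\nu})$, let $\mathcal I$ be the ideal generated by the entries of $\mathbf v$. Let $\mathcal M_j$ be the ideal generated by the entries of
\[
\mathbf e_j=(\bz-\bz')\otimes\mathbf v^{\otimes j}.
\]
Then $\mathcal M_{j+1}=\mathcal I\mathcal M_j$, and $L$ maps every smooth function into $\mathcal I$.

By Hadamard's lemma, $\Delta h\in\mathcal M_0$, and $L(\bz-\bz')$ is a smooth matrix times $\bz-\bz'$. Also $L\mathbf v=(D\mathbf v)\mathbf v$. Therefore $L\mathbf e_j=B_j\mathbf e_j$ for a smooth square matrix $B_j$ of size $\nu(2\nu)^j$. In particular, $L$ preserves each $\mathcal M_j$.

For any smooth row vector $\beta$,
\[
L(\beta\mathbf e_j)=\beta B_j\mathbf e_j+(L\beta)\mathbf e_j ,
\]
and the last term lies in $\mathcal M_{j+1}$. By induction, $L^i(\beta\mathbf e_j)\equiv\beta B_j^i\mathbf e_j$ modulo $\mathcal M_{j+1}$. Let $\sum_ic_{ji}(\bz,\bz')\lambda^i$ be the characteristic polynomial of $B_j$. By the Cayley--Hamilton theorem, the operator $\mathcal D_j=\sum_ic_{ji}L^i$ maps $\mathcal M_j$ into $\mathcal M_{j+1}$.

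The composition $L^{N-N_1}\mathcal D_{m-1}\cdots\mathcal D_0$ has the form $L^N+\sum_{i<N}c_iL^i$ with smooth $c_i$. It maps $\Delta h$ into $\mathcal M_m$. Since $L^i\Delta h=\Delta L^ih$, the estimate follows by bounding the smooth coefficients on the compact set. \qed

\subsection{Proof of Lemma \ref{lem:one}}\label{app:one}

Fix $\bz_0=(\rho_0,\zeta_0)\in K$. Let $\mathcal E$ and $\mathcal E_0$ be the rings of smooth germs at $\bz_0$ and at $\rho_0$. Let $\mathcal I\subset\mathcal E$ be generated by the components of $\bff$. We use the Malgrange preparation theorem in the following form \cite[Chapter IV]{GG}: a finitely generated $\mathcal E$-module $\mathcal N$ is finitely generated over $\mathcal E_0$ if $\mathcal N/(\rho-\rho_0)\mathcal N$ has finite real dimension.

Take $\mathcal N=\mathcal E/\mathcal I^{k+r}$. If $\bff(\bz_0)\ne0$, this module is zero. Otherwise, by Assumption \ref{A2}, the ideal generated by $\bff_{\rho_0}$ contains a power of the maximal ideal at $\zeta_0$. The same is then true of its $(k+r)$-th power, so the theorem applies.

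Since $L\mathcal E\subset\mathcal I$ and $L\rho=0$, the operator $L$ induces an $\mathcal E_0$-linear endomorphism of $\mathcal N$. The Cayley--Hamilton theorem for finitely generated modules gives a monic polynomial $\chi_{\bz_0}(\rho,\lambda)$, with coefficients in $\mathcal E_0$, such that $\chi_{\bz_0}(\rho,L)h\in\mathcal I^{k+r}$. Extend these coefficients smoothly to $\R^p$. The membership holds on a neighborhood of $\bz_0$.

Cover $K$ by finitely many such neighborhoods. Let $\chi$ be the product of the corresponding polynomials and of a power of $\lambda$ that brings the degree to $N$. The operators involved commute and preserve $\mathcal I^{k+r}$. Hence $g=\chi(\rho,L)h$ belongs to $\mathcal I^{k+r}$ near every point of $K$. Its derivatives of order at most $r$ belong to $\mathcal I^k$, which gives \eqref{flat}. Finally, define $\vartheta$ by $\chi=\lambda^N-\sum_{j<N}\vartheta_j(\rho)\lambda^j$. \qed

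\subsection{Proof of Lemma \ref{lem:desc}}\label{app:desc}

Let the hypotheses hold on $K_\delta$. Choose a smooth $\varsigma$, supported in $(\frac12,2)$, with $\sum_{j\in\mathbb Z}\varsigma(2^jt)=1$ for $t>0$. Put $g_j=\varsigma(2^j|\bff|)\,g$. As $\bff$ is bounded, $g_j=0$ for $j$ below some $j_0$. As $g$ vanishes at the equilibria in $K$, we have $g=\sum_{j\ge j_0}g_j$ on $K$.

Fix $j\ge j_0$, and put $\sigma=c_12^{-jm}$ and $\varepsilon=c_2\sigma$. Choose the constants $c_1,c_2\in(0,1)$, independently of $j$, so small that
\[
\sigma\le1,\qquad 2\varepsilon\le\delta,\qquad 4\varepsilon\sup|D^2T|\le\sigma,
\]
and so that $|\Delta T|\ge\sigma|\bz-\bz'|$ for all $\bz,\bz'\in K_\delta$ with $\bz\in\operatorname{supp}g_j$. The constants $C$ below do not depend on $j$.

Using a partition of unity on a grid, split $g_j$ into pieces whose supports have diameter at most $\varepsilon$. Keep only the pieces $g_{ji}$ whose supports meet $K$. There are at most $C\sigma^{-\nu}$ of them. By \eqref{flat} and $2^j\le C/\sigma$,
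\[
\|g_{ji}\|_{C^r}\le C\,2^{-jk}\sigma^{-r}.
\]

Consider one piece, with support $\Omega$. Choose $\bz_*\in\Omega\cap K$, and let $U$ be the open ball of radius $2\varepsilon$ around $\bz_*$. Then $|DT(\bz_*)v|\ge\sigma|v|$ for all $v$. Let the rows of $\Pi\in\R^{\nu\times N}$ be an orthonormal basis of the range of $DT(\bz_*)$, and put $\Phi=\Pi T$. On $U$ we have $|D\Phi-D\Phi(\bz_*)|\le\sigma/2$. So $\Phi$ is a diffeomorphism of $U$ onto an open set, and differentiating the inverse gives
\[
|D^l\Phi^{-1}|\le C\sigma^{1-2l},\qquad 1\le l\le r .
\]
The function $\Gamma=g_{ji}\circ\Phi^{-1}$ has compact support in $\Phi(U)$. Extended by zero, it is $C^r$ on $\R^\nu$, with $\|\Gamma\|_{C^r}\le C2^{-jk}\sigma^{-3r}$.

Let $\beta$ be a smooth function on $\R^N$ that equals one on $T(\Omega)$, vanishes at distance at least $\sigma\varepsilon$ from $T(\Omega)$, and satisfies $\|\beta\|_{C^r}\le C\sigma^{-2r}$. Define
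\[
\gamma_{ji}(y)=\beta(y)\,\Gamma(\Pi y).
\]
We check that $\gamma_{ji}\circ T=g_{ji}$ on $K$. If $\bz\in U$, then $\Gamma(\Pi T(\bz))=g_{ji}(\bz)$, and $\beta(T(\bz))=1$ whenever this value is nonzero. If $\bz\in K\setminus U$, then $\bz$ is at distance at least $\varepsilon$ from $\Omega$. So $T(\bz)$ is at distance at least $\sigma\varepsilon$ from $T(\Omega)$, and both sides vanish.

Finally, by the choice of $k$,
\[
\sum_i\|\gamma_{ji}\|_{C^r}\le C\,2^{-jk}\sigma^{-\nu-5r}\le C\,2^{-j}.
\]
Thus $\gamma=\sum_{j,i}\gamma_{ji}$ converges in $C^r$. It is supported within distance one of $T(K_\delta)$, and it satisfies $\gamma\circ T=g$ on $K$. \qed

\begin{thebibliography}{99}\small

\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.

\bibitem{IB} A. Isidori and C. I. Byrnes, ``Output regulation of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.

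\bibitem{Huang} J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.

\bibitem{BI04} C. I. Byrnes and A. Isidori, ``Nonlinear internal models for output regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.

\bibitem{BI03} C. I. Byrnes and A. Isidori, ``Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.

\bibitem{Nik} V. O. Nikiforov, ``Adaptive non-linear tracking with complete compensation of unknown disturbances,'' \emph{Eur. J. Control}, vol. 4, 1998.

\bibitem{SIM} A. Serrani, A. Isidori and L. Marconi, ``Semiglobal nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.

\bibitem{DMI} F. Delli Priscoli, L. Marconi and A. Isidori, ``A new approach to adaptive nonlinear regulation,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.

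\bibitem{WK} L. Wang and C. M. Kellett, ``Adaptive semiglobal nonlinear output regulation: An extended-state observer approach,'' arXiv preprint, January 2019.

\bibitem{Tyukin} I. Tyukin, D. Prokhorov and C. van Leeuwen, ``Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

\bibitem{Ortega} R. Ortega, V. Gromov, E. Nu\~no, A. Pyrkin and J. G. Romero, ``Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: Application to system identification and adaptive control,'' arXiv:1910.08016, 2019.

\bibitem{MPI} L. Marconi, L. Praly and A. Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol. 45, 2007.

\bibitem{MP} L. Marconi and L. Praly, ``Uniform practical nonlinear output regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.

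\bibitem{BBM} M. Bin, P. Bernard and L. Marconi, ``Approximate nonlinear regulation via identification-based adaptive internal models,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.

\bibitem{IPM} A. Isidori, L. Praly and L. Marconi, ``About the existence of locally Lipschitz output feedback stabilizers for nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.

\bibitem{IMP} A. Isidori, L. Marconi and L. Praly, ``Robust design of nonlinear internal models without adaptation,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{WGB} S. Wang, M. Guay and R. D. Braatz, ``Nonadaptive learning in robust nonlinear output regulation,'' arXiv:2608.17262, 2026.

\bibitem{Aeyels} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol. 19, 1981.

\bibitem{Takens} F. Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence}, Lecture Notes in Math., vol. 898. Springer, 1981.

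\bibitem{JG} P. Jouan and J.-P. Gauthier, ``Finite singularities of nonlinear systems. Output stabilization, observability, and observers,'' \emph{J. Dyn. Control Syst.}, vol. 2, 1996.

\bibitem{BAM} M. Bin, D. Astolfi and L. Marconi, ``About robustness of control systems embedding an internal model,'' arXiv:2010.08794, 2020.

\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol. 65, 1991.

\bibitem{Tougeron} J.-C. Tougeron, \emph{Id\'eaux de fonctions diff\'erentiables}. Springer, 1972.

\bibitem{BM} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.

\bibitem{Andrieu} V. Andrieu, ``Convergence speed of nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.

\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}. Springer, 1973.

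\end{thebibliography}

\end{document}
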